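# A Dichotomy for Level-Regular Set Quantifiers on Trees with Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Shelah–Stupp tree iteration of a relational structure $\mathcal M$ with two named elements, expanded by the equal-level relation. If the MSO-theory of $\mathcal M$ is decidable, quantification over chains and over sets of siblings is known to preserve decidability, while quantification over subsets of a tree level does not. We locate the borderline for all *level-regular* families $\mathcal F$ of node sets, which are the families definable in MSO-logic with existentially quantified unions of levels. It is given by one number, the *spread* of $\mathcal F$. If the spread is finite, quantifiers over $\mathcal F$ add no expressive power to chain logic with MSO on siblings, and the theory reduces to the MSO-theory of $\mathcal M$. If it is infinite, first-order logic with these quantifiers interprets arithmetic. For finite alphabets the criterion is decidable and coincides with a gap, between $2^{O(n)}$ and $2^{\Omega(n\log n)}$, in the growth of $\mathcal F$.

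## 1 Introduction

By Rabin's theorem [13], one may quantify over arbitrary sets of nodes of the infinite binary tree and still decide which sentences are true. This freedom is lost when the equal-level relation $E$ is added. Thomas [17] recovered decidability by letting set variables range only over *chains*, that is, over subsets of paths.

The same theme has been pursued for the tree iteration $\mathcal M^\#$ of a possibly infinite structure $\mathcal M$ [15]. In this tree the children of each node form a copy of $\mathcal M$. Kuske and Lohrey [11] reduced its chain theory to the first-order theory of $\mathcal M$, and Bès [2] extended the reduction to trees with $E$. Spelten, Thomas and Winter [16] added a horizontal kind of quantification to the expansion $\mathcal M^\#_E$. Their results show that monadic second-order logic (MSO) may be used on sets of siblings, provided the MSO-theory of $\mathcal M$ is decidable. They also show that MSO on whole levels is undecidable, already on the binary tree.

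So subsets of paths and sets of siblings are harmless, and subsets of levels are not. We ask what distinguishes them: *over which families of sets can one quantify in the presence of $E$?* The distinction between vertical and horizontal sets does not explain it. Consider
$$U_n=\{0^i1^{n-i}a \mid i\le n,\ a\in M\},\qquad V_n=\{a\,0^i1^{n-i}\mid i\le n,\ a\in M\}.$$
Each of these sets lies within one level. Yet over the alphabet structure $(\mathbb N,<)$, quantification over subsets of the sets $U_n$ will turn out to be decidable, and quantification over subsets of the sets $V_n$ undecidable.

We answer the question for the *level-regular* families, assuming that $\mathcal M$ has two named elements. These families are defined by MSO-formulas without $E$, preceded by existential quantifiers over unions of levels. They include all MSO-definable families and all examples above. They also cover every way of confining set quantifiers to a region that is defined, with chain parameters, in chain logic with $E$ and MSO on siblings.

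The criterion is as follows. Take two sets of the family and a level of the tree. Below each node of this level, form the longest common prefix of the nodes at which the two sets differ. The *spread* of the family is the supremum of the number of levels on which these prefixes lie.

For finite spread, we show that the new quantifiers can be eliminated in favour of chain logic with MSO on siblings. The theory is then decidable if the MSO-theory of $\mathcal M$ is. For infinite spread, we interpret first-order arithmetic without using chains, and second-order arithmetic with them. Thus the logic of [16], with MSO on siblings, is maximal: a level-regular quantifier either defines no new relation between chains or destroys decidability. We also determine when the criterion itself is decidable, and for finite alphabets we restate it in terms of growth.

The decidability proof in [16] codes chains by $\omega$-words over $M$. Our sets may carry an arbitrary subset of $M$ at unboundedly many nodes of one level, and we do not code them. We show instead that finite spread leaves only boundedly many subtrees on each level, up to a bisimulation that compares MSO-types of sibling sets. The sequence of these types is an $\omega$-word over a finite alphabet, and it suffices for complementation.

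Several ingredients come from earlier work. We use the tree automata of Walukiewicz [18], see also Blumensath [3]. Bisimulation arguments for such automata go back to Janin and Walukiewicz [8]. Independent substitutions into a run are the standard tool for counting trees, as in [12, 1], and numbers are coded by blocks of positions in [5]. Maximality theorems of a different kind are known for words, where one adds a non-regular language [19, 4]. Without $E$, quantifiers over finite sets and finite unions of chains in $\mathcal M^\#$ were studied by Kuske [10]. We know of no earlier classification of quantifier ranges in the presence of $E$.

Section 2 fixes the terminology, and Section 3 develops the automata-theoretic tools. Sections 4 and 5 treat finite and infinite spread, respectively. Section 6 shows how to test the criterion.

## 2 Terminology

Throughout, $\mathcal M=(M,(R_i)_i)$ is a structure with a finite relational signature. It is *admissible* in the sense of [16]: two distinct elements $0,1$ are named by singleton predicates. We call a construction *effective* if it is computable with an oracle for the MSO-theory of $\mathcal M$.

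The *weak tree iteration* is $\mathcal M^\#=(M^*,\preceq,S,(R_i^*)_i)$. Here $\preceq$ is the prefix order, $S$ is the child relation, and $R_i^*$ consists of the tuples $(za_1,\dots,za_n)$ with $z\in M^*$ and $(a_1,\dots,a_n)\in R_i$. The *level* of $u$ is $|u|$. The structure $\mathcal M^\#_E$ has in addition the relation $E(u,v)\Leftrightarrow|u|=|v|$. A *chain* is a set linearly ordered by $\preceq$, and a *path* is a maximal chain. For nonempty $D\subseteq M^*$, let $\bigwedge D$ be the longest common prefix of its elements.

A *tree* is a map $t:M^*\to\Sigma$ with $\Sigma$ finite. Its subtree at $u$ is $t|_u:v\mapsto t(uv)$. We identify $k$-tuples of node sets with trees over $\{0,1\}^k$.

A *layer* is a union of levels, and we identify it with a subset of $\mathbb N$. A tuple of layers is thus an $\omega$-word $\alpha$ over a finite alphabet $\Gamma$. We write $(t,\alpha)$ for the tree $u\mapsto(t(u),\alpha(|u|))$, and $\alpha_{\ge\ell}$ for the suffix of $\alpha$ from position $\ell$. Any MSO-statement over $(\mathbb N,<)$ about layers can be evaluated on the path $0^*$.

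**MSO-formulas over the tree never contain $E$.** A formula is *level-regular* if it has the form
$$\exists\alpha\ \varphi(X_1,\dots,X_k,\alpha),$$
where $\varphi$ is an MSO-formula over $\mathcal M^\#$ and $\alpha$ is a tuple of layers. A family $\mathcal F$ of subsets of $M^*$ is level-regular if such a formula, with $k=1$, defines it.

We write CL for chain logic over $\mathcal M^\#_E$ with MSO on siblings. It has variables for nodes and for chains. For each MSO-formula $\gamma(x_1,\dots,x_n)$ over $\mathcal M$, it also has an atom which holds for $(za_1,\dots,za_n)$ iff $\mathcal M\models\gamma(a_1,\dots,a_n)$, and which fails for tuples without a common parent. The logic $\mathrm{CL}[\mathcal F]$ has further set variables ranging over $\mathcal F$, and similarly for several families. The logic $\mathrm{FO}[\mathcal F]$ is first-order logic over $\mathcal M^\#_E$ with such variables, but without chain variables and without the additional atoms.

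For sets $X,Y$ with $X|_u\ne Y|_u$, put
$$\operatorname{split}(X,Y,u)=\bigwedge\big((X\triangle Y)\cap uM^*\big).$$
The *spread* of $\mathcal F$ is the supremum, over all $X,Y\in\mathcal F$ and $\ell\in\mathbb N$, of the cardinality of
$$\{\,|\operatorname{split}(X,Y,u)|\ :\ |u|=\ell,\ X|_u\neq Y|_u\,\}.$$

The following families are all level-regular.

* The chains have spread at most $2$, since at most two nodes of a level are relevant.
* The sets consisting of children of nodes of one path have spread at most $3$, since a node $u$ off both paths can only contribute the level $\ell$. This family contains all sets of siblings.
* The subsets of levels have infinite spread. Take $\ell=m$ and $Y=\emptyset$. For $i<m$ and $u_i=0^i1^{m-i}$, let $X$ contain $u_i0^m$ and $u_i0^i10^{m-i-1}$. Then $\operatorname{split}(X,Y,u_i)=u_i0^i$.
* The subsets of the sets $U_n$ have spread at most $5$. If $X\subseteq U_n$, $Y\subseteq U_{n'}$ and $u\ne0^\ell$, the split lies on one of the levels $n,n+1,n',n'+1$.
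* For infinite $M$, the subsets of the sets $V_n$ have infinite spread. Take $\ell=1$, $Y=\emptyset$ and $X=\{a_i0^n,\ a_i0^i1^{n-i}\mid i<n\}$ with distinct letters $a_i$.

## 3 Tree Automata and Profiles

### 3.1 Automata

An *automaton* is a tuple $\mathcal A=(Q,\Sigma,q_0,\delta,\Omega)$ with a finite state set $Q$ and priorities $\Omega:Q\to\{0,\dots,e\}$. Each $\delta(q,\sigma)$ is an MSO-sentence about $\mathcal M$ coloured by a map $M\to Q$. A *run* on $t$ from $q$ is a map $\rho:M^*\to Q$ with $\rho(\varepsilon)=q$ such that, for each node $u$, the colouring $a\mapsto\rho(ua)$ satisfies $\delta(\rho(u),t(u))$. The run is *accepting* if on each path the least priority occurring infinitely often is even. The existence of an accepting run is MSO-expressible.

We use two known facts. The first is the clone-free case of Walukiewicz's construction, with the automata taken in the nondeterministic form used for projection.

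**Fact 1** ([18], see also [3]). *From an MSO-formula $\varphi(X_1,\dots,X_k)$ over $\mathcal M^\#$ one can compute an automaton which accepts, from $q_0$, exactly the trees satisfying $\varphi$.*

The second is the fixed-point description of winning regions in parity games, applied to the acceptance game. Given $t$ and sets $Z_0,\dots,Z_e\subseteq M^*\times Q$, let $\Phi(Z_0,\dots,Z_e)$ consist of the pairs $(u,q)$ for which some $f:M\to Q$ satisfies $\delta(q,t(u))$ and has $(ua,f(a))\in Z_{\Omega(q)}$ for all $a\in M$.

**Fact 2** ([7]). *The set of pairs $(u,q)$ such that $\mathcal A$ accepts $t|_u$ from $q$ is the nested fixed point $\nu Z_0\,\mu Z_1\,\nu Z_2\cdots\Phi(Z_0,\dots,Z_e)$.*

### 3.2 Profiles

Let $[K]=\{1,\dots,K\}$. The *$r$-type* of a colouring $f:M\to[K]$ is the set of MSO-sentences of quantifier rank at most $r$ that hold in $(\mathcal M,f)$. The set $\mathrm{Tp}(r,K)$ of these types is finite and can be listed effectively, each type being described by one sentence. Its size has a computable bound $T(r,K)$, which we take to be nondecreasing in $K$.

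Consider an $\omega$-word $\pi$ whose letters are maps $[K]\to\Sigma\times\mathrm{Tp}(r,K)$, and whose first letter also names a *root colour*. We say that $\pi$ *describes* a tree $t$ with a colouring $c:M^*\to[K]$ if $c(\varepsilon)$ is the root colour and, for all $u$,
$$\pi(|u|)(c(u))=\big(t(u),\ \text{the $r$-type of }a\mapsto c(ua)\big).$$
If such a colouring $c$ exists, $\pi$ is an *$(r,K)$-profile* of $t$. This is an MSO-property of $t$ and the layers $\pi$.

In the next lemma it is essential that $r$ does not depend on $K$.

**Lemma 3.** *From an MSO-formula $\varphi(t,\alpha)$ one can compute a number $r$ with the following property. For every $K$ one effectively obtains an MSO-formula $\hat\varphi(\pi,\alpha)$ over $(\mathbb N,<)$ such that, whenever $\pi$ is an $(r,K)$-profile of $t$,*
$$\mathcal M^\#\models\varphi(t,\alpha)\iff(\mathbb N,<)\models\hat\varphi(\pi,\alpha).$$

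**Proof.** Take an automaton for $\varphi$ over $\Sigma\times\Gamma$. For a state $q$ and a letter $s$, let $\delta^+(q,s)$ be the following sentence with unary predicates $Y_p$, $p\in Q$: "some $f:M\to Q$ satisfies $\delta(q,s)$ and has $a\in Y_{f(a)}$ for all $a$". It is monotone in the $Y_p$. Let $r$ bound the ranks of these sentences.

We define a monotone operator $\Phi'$ on subsets of $\mathbb N\times[K]\times Q$. Given a triple $(n,j,q)$, let $\pi(n)(j)=(\sigma,\tau)$. In $\delta^+(q,(\sigma,\alpha(n)))$, replace each $Y_p$ by the union of the colours $j'$ with $(n+1,j',p)\in Z'_{\Omega(q)}$. The resulting sentence still has rank at most $r$. Put $(n,j,q)$ into $\Phi'(Z'_0,\dots,Z'_e)$ iff this sentence belongs to $\tau$.

Suppose that $\pi$ describes $t$ with $c$, and let $h(u,q)=(|u|,c(u),q)$. For the operator $\Phi$ of the tree $(t,\alpha)$, the definitions give
$$\Phi(h^{-1}Z'_0,\dots,h^{-1}Z'_e)=h^{-1}\Phi'(Z'_0,\dots,Z'_e).$$
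Inverse images commute with arbitrary unions and intersections. By induction on the nesting and on the approximants, the nested fixed point of $\Phi$ is therefore the inverse image of that of $\Phi'$.

The operator $\Phi'$ is definable in $(\mathbb N,<,\pi,\alpha)$, so its nested fixed point is MSO-definable. By Fact 2, we may let $\hat\varphi$ say that this fixed point contains $(0,j,q_0)$, where $j$ is the root colour. ∎

The unlabelled tree has a constant $(r,1)$-profile. Together with Büchi's theorem [6], this gives the following.

**Corollary 4.** *An MSO-formula over $\mathcal M^\#$ whose free variables are interpreted by layers defines an effectively $\omega$-regular language. The truth of level-regular sentences can be decided effectively.*

A class of trees is *narrow* if from $r$ one can compute $K$ such that every tree in the class has an $(r,K)$-profile.

**Lemma 5.** *On a narrow class, the negation of a level-regular formula is effectively equivalent to a level-regular formula.*

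**Proof.** Given $\exists\alpha\,\varphi(t,\alpha)$, take $r$ from Lemma 3 and then $K$ from narrowness. On the class, the negation is equivalent to
$$\exists\pi\,\big(\pi\text{ is an $(r,K)$-profile of }t\ \wedge\ \neg\exists\alpha\,\hat\varphi(\pi,\alpha)\big).$$
The second conjunct is evaluated on $0^*$, so the formula in brackets is an MSO-formula. ∎

Finally, we record a standard pumping argument.

**Lemma 6.** *Let $\mathcal K$ be an $\omega$-regular set of pairs $(\beta,J)$ with $J\subseteq\mathbb N$, read as $\omega$-words. It is decidable whether $\sup|J|=\infty$ on $\mathcal K$. If so, there is a word $xyz$ with $y$ nonempty such that $y$ and $z$ both begin at positions of $J$, and $xy^nz\in\mathcal K$ for all $n\ge1$.*

**Proof.** If $|J|$ exceeds the number of states of a Büchi automaton for $\mathcal K$, an accepting run has the same state at two positions of $J$. This gives $xyz$. Hence the supremum is infinite iff some cycle reads a position of $J$ and passes through a reachable state from which some word is accepted. ∎

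## 4 Decidability Results

Let $\mathcal F$ be level-regular, and let $\mathcal A$ be an automaton for the MSO-part of its definition. We say that $\mathcal A$ *presents* $\mathcal F$. Let $\mathcal L(\beta,q)$ be the family of sets $X$ such that $(X,\beta)$ is accepted from $q$. Thus $\mathcal F=\bigcup_\alpha\mathcal L(\alpha,q_0)$.

We shall repeatedly use *substitution*. Let $\rho$ be an accepting run on $(X,\beta)$ from $q$. At any number of nodes $u$ of a level $\ell$, replace $X|_u$ by a member of $\mathcal L(\beta_{\ge\ell},\rho(u))$. The result again belongs to $\mathcal L(\beta,q)$.

The set of *split depths* of $(\beta,q)$ is
$$\mathrm{Sp}(\beta,q)=\{\,|\operatorname{split}(X,Y,\varepsilon)|\ :\ X,Y\in\mathcal L(\beta,q),\ X\ne Y\,\}.$$
We say that $\mathcal A$ has an *$m$-grid* if, in an accepting run from $q_0$ on some $(X,\alpha)$, a state $q$ occurs at $m$ or more nodes of a level $\ell$, and $|\mathrm{Sp}(\alpha_{\ge\ell},q)|\ge m$.

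**Lemma 7.** *If $\mathcal A$ has an $m$-grid, then $\mathcal F$ has spread at least $m$.*

**Proof.** Choose $m$ pairs $(Y_i,Z_i)$ in $\mathcal L(\alpha_{\ge\ell},q)$ with distinct split depths, and $m$ nodes $u_i$ of level $\ell$ in state $q$. Substituting $Y_i$ at $u_i$ for all $i$ gives a set $Y\in\mathcal F$. Substituting the $Z_i$ gives a set $Z\in\mathcal F$. The nodes $\operatorname{split}(Y,Z,u_i)$ lie on distinct levels. ∎

### 4.1 Counting subtrees

Fix $r$ and $\Sigma=\{0,1\}^k$. For an equivalence relation $\approx$ on trees, let $G(\approx)$ relate $s$ and $t$ if the following two conditions hold:

* $s(\varepsilon)=t(\varepsilon)$;
* for every $\approx$-invariant map $g$ from trees to a finite set, the colourings $a\mapsto g(s|_a)$ and $a\mapsto g(t|_a)$ have the same $r$-type.

Then $G$ is a monotone operator on the lattice of equivalence relations. Let $\sim_r$ be its greatest fixed point. It has two properties.

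**(S1)** If $s$ and $t$ agree outside $vM^*$ and $s|_v\sim_r t|_v$, then $s\sim_r t$. This follows by induction on $|v|$.

**(S2)** Suppose all $s|_a$ and $t|_a$, for $a\in M$, lie in a list of $n$ classes. Then $s\sim_r t$ iff the root labels agree and the two induced colourings $M\to[n]$ have the same $r$-type. This holds because merging colours preserves equality of $r$-types.

Let $\mathcal A_1,\dots,\mathcal A_k$ be automata with at most $p$ states each. We consider products
$$\mathcal L=\mathcal L_1\times\dots\times\mathcal L_k,\qquad \mathcal L_i=\mathcal L(\beta_i,q_i),$$
where the $i$-th factor refers to $\mathcal A_i$. The *weight* of the product is $\sum_i|\mathrm{Sp}(\beta_i,q_i)|$. Define
$$N(0)=1,\qquad N(n+1)=2^k\cdot T\big(r,\,p^kN(n)\big).$$

**Lemma 8.** *A product of weight at most $n$ meets at most $N(n)$ classes of $\sim_r$.*

**Proof.** We use induction on $n$. We may assume that $\mathcal L$ has at least two elements. Let $D_i$ be the set of nodes on which the members of $\mathcal L_i$ do not all agree. Some $D_i$ is nonempty, and for each nonempty $D_i$ we put $v_i=\bigwedge D_i$.

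We first show that $|v_i|\in\mathrm{Sp}(\beta_i,q_i)$. If $v_i\in D_i$, take two members that differ at $v_i$. Otherwise $D_i$ meets the subtrees at two distinct children $v_ia$ and $v_ib$. Choose $X,Y\in\mathcal L_i$ that differ in the subtree at $v_ia$. If they also differ in the subtree at $v_ib$, their split is $v_i$. If not, choose $Z\in\mathcal L_i$ that differs from both in the subtree at $v_ib$. In the subtree at $v_ia$, the set $Z$ differs from at least one of $X,Y$, and this pair has split $v_i$.

In particular the weight is positive, which settles the case $n=0$.

Now let $n>0$. Let $v$ be the longest common prefix of the $v_i$, and put $d=|v|+1$. All members of $\mathcal L$ agree outside $vM^*$. By (S1) it suffices to count the classes of the subtrees $t|_v$ for $t\in\mathcal L$.

Fix $t\in\mathcal L$, accepting runs on its components, and a letter $a\in M$. Let $q_i'$ be the state of the $i$-th run at $va$, and let $\beta_i'=(\beta_i)_{\ge d}$. Substitution at $va$ gives, for every $i$,
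$$d+\mathrm{Sp}(\beta'_i,q'_i)\subseteq\mathrm{Sp}(\beta_i,q_i).$$
By the choice of $v$, there is an index $i$ with $D_i\ne\emptyset$ and $va\not\preceq v_i$. For this index the inclusion is strict:

* If $v_i=v$, then $d-1$ belongs to the right side only.
* Otherwise $D_i$ is disjoint from $vaM^*$. By substitution, $\mathcal L(\beta'_i,q'_i)$ is then a singleton. So the left side is empty, and the right side is not.

Hence $t|_{va}$ lies in a product $\prod_i\mathcal L(\beta'_i,q'_i)$ of weight at most $n-1$. The words $\beta_i'$ do not depend on $t$ or $a$, so at most $p^k$ products occur in this way. By induction, all the trees $t|_{va}$ lie in one list of at most $p^kN(n-1)$ classes. By (S2), the class of $t|_v$ is determined by its root label and one $r$-type. This gives the bound $N(n)$. ∎

**Proposition 9.**

1. *If $\mathcal F_1,\dots,\mathcal F_k$ are presented by automata without $(b+1)$-grids, then $\mathcal F_1\times\dots\times\mathcal F_k$ is narrow.*
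2. *A level-regular family has infinite spread iff an automaton presenting it has $m$-grids for all $m$.*

**Proof.** (1) Let $t$ be in the product, with accepting runs $\rho_i$ on its components and layer words $\alpha_i$. Call a node $u$ of level $\ell$ *exceptional* if $|\mathrm{Sp}((\alpha_i)_{\ge\ell},\rho_i(u))|>b$ for some $i$. Since there is no $(b+1)$-grid, the level contains at most $kpb$ exceptional nodes.

At all other nodes of the level, the subtree lies in one of at most $p^k$ products of weight at most $kb$. By Lemma 8, the subtrees on each level fall into at most
$$K=kpb+p^kN(kb)$$
classes of $\sim_r$. Number these classes on each level, and colour each node by the number of its class. By (S2), nodes of equal level and colour have equal labels, and their children are coloured with equal $r$-types. So $t$ has an $(r,K)$-profile, in which the entries for unused colours are arbitrary.

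(2) One direction is Lemma 7. For the other, suppose there is no $(b+1)$-grid, and apply the proof of (1) to $\mathcal F\times\mathcal F$ with $r=2$. Call a node of a tree over $\{0,1\}^2$ *marked* if its two bits differ.

By induction on $n$, having a marked node on level $n$ is $\sim_2$-invariant. Hence so is having a marked node at all. The longest common prefix of the marked nodes has length $0$ iff the root is marked or two immediate subtrees contain marked nodes. It has length $n+1$ iff the root is unmarked, exactly one immediate subtree contains marked nodes, and the length in that subtree is $n$. By induction, this length is $\sim_2$-invariant. So the spread is at most $K$. ∎

### 4.2 Elimination of quantifiers

Let $\mathcal F_1,\dots,\mathcal F_n$ be level-regular families of finite spread. For each $m$, the statement "the spread is at least $m$" is a level-regular sentence, since one can guess the levels involved as layers. So by Corollary 4, bounds on the spreads can be found effectively.

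**Lemma 10.** *Every formula of $\mathrm{CL}[\mathcal F_1,\dots,\mathcal F_n]$ is effectively equivalent, on the ranges of its free variables, to a level-regular formula.*

**Proof.** We treat nodes as singleton sets and use induction on formulas. The atom $E(x,y)$ says that $x$ and $y$ lie in a layer which meets $0^*$ in exactly one node. All other atoms are MSO-formulas. Disjunction is immediate.

The range of each variable is level-regular. For an existential quantifier, we conjoin the definition of its range and move the layer quantifiers to the front.

The range of each variable also has finite spread. By Lemma 7 and Proposition 9(1), the product of the ranges of the free variables is narrow. So Lemma 5 handles negation. ∎

**Theorem 11.** *Let $\mathcal M$ be admissible, and let $\mathcal F_1,\dots,\mathcal F_n$ be level-regular families of finite spread.*

1. *The $\mathrm{CL}[\mathcal F_1,\dots,\mathcal F_n]$-theory of $\mathcal M^\#_E$ is Turing reducible to the MSO-theory of $\mathcal M$.*
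2. *Every formula of this logic whose free variables range over nodes and chains is effectively equivalent to a CL-formula.*

**Proof.** Part (1) follows from Lemma 10 and Corollary 4.

For (2), Lemma 10 gives a formula $\exists\alpha\,\varphi(C_1,\dots,C_k,\alpha)$ about chains. Take $r$ from Lemma 3. Choose paths $W_i\supseteq C_i$ and colour the tree by
$$c(u)=\big(\{i\mid u\in W_i\},\ \{i\mid u\in C_i\}\big).$$
A node of colour $(\emptyset,\emptyset)$ has only children of this colour. Every other colour occurs at most once per level. Hence some $(r,4^k)$-profile $\pi$ describes $\bar C$ with $c$.

The statement that $\pi$ describes $\bar C$ with $c$ is expressible in CL. Indeed, we represent $\pi$ by subsets of $0^*$ and use $E$ to read its letter at the level of $u$. At most $k$ children of $u$ have a colour other than $(\emptyset,\emptyset)$. So the type of $a\mapsto c(ua)$ is determined by the colours of these children and the MSO-formulas they satisfy as siblings.

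The required CL-formula says that there are such paths $\bar W$ and such a word $\pi$ with $\exists\alpha\,\hat\varphi(\pi,\alpha)$. ∎

The proof remains valid if arbitrary MSO-formulas are admitted as atoms. The same colouring shows that our framework covers "MSO on a region" for every CL-definable kind of region.

**Proposition 12.** *For a CL-formula $\psi(y,\bar C)$, the family of all sets $X$ such that $X\subseteq\{y\mid\psi(y,\bar C)\}$ for some chains $\bar C$ is level-regular.*

**Proof.** By Lemma 10, write $\psi$ as $\exists\alpha\,\varphi(\{y\},\bar C,\alpha)$, and take $r$ from Lemma 3. Choose $\bar W$, $c$ and $\pi$ for $\bar C$ as in the last proof, but allow one spare colour.

Given $y$, recolour its prefixes with the spare colour. Any other node keeps its colour, and so do its children. We therefore obtain a profile $\pi_y$ of $(\{y\},\bar C)$ from $\pi$ as follows. Extend all labels by a zero bit and make the spare colour the root colour. Then, for $n\le|y|$, overwrite the entry of the spare colour in $\pi(n)$ with the label and type found at the prefix of $y$ of length $n$.

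The word $\pi_y$ is MSO-definable along a path through $y$, from $y,\bar W,\bar C,\pi$. Evaluating $\exists\alpha\,\hat\varphi(\pi_y,\alpha)$ on that path gives an MSO-formula $\chi(y,\bar W,\bar C,\pi)$ equivalent to $\psi(y,\bar C)$. The family is now defined by: there exist $\pi$, paths $\bar W$ and subsets $C_i\subseteq W_i$ such that $\pi$ describes $\bar C$ with $c$, and all $y\in X$ satisfy $\chi$. ∎

## 5 Undecidability Results

Let $\mathcal A$ present $\mathcal F$, and let $Q'\subseteq Q$. An *initial run into $Q'$* of length $\ell$ consists of a word $x\in\Gamma^\ell$, bits on $M^{<\ell}$, and states on $M^{\le\ell}$. It must start in $q_0$, respect $\delta$ on $M^{<\ell}$, and have all its states of level $\ell$ in $Q'$.

A word $\beta$ is *$Q'$-live* if $\mathcal L(\beta,q')\ne\emptyset$ for all $q'\in Q'$. In that case every initial run into $Q'$ extends to an accepting run with layer word $x\beta$.

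**Lemma 13.** *The spread of $\mathcal F$ is infinite iff there are $Q'\subseteq Q$ and $q\in Q'$ satisfying both of the following conditions.*

* **(A)** *For every $m$, some initial run into $Q'$ has at least $m$ nodes in state $q$ on its last level.*
* **(B)** *For every $m$, some $Q'$-live word $\beta$ has $|\mathrm{Sp}(\beta,q)|\ge m$.*

**Proof.** We use Proposition 9(2). Witnesses for (A) and (B) combine to an $m$-grid. Conversely, associate with an $m$-grid its state $q$ and the set $Q'$ of states on its level $\ell$. If there are grids of all sizes, one pair $(Q',q)$ occurs for arbitrarily large $m$. ∎

For $X,Y,X',Y'\in\mathcal F$ and a level $\ell$, consider the set of all pairs
$$\big(|\operatorname{split}(X,Y,u)|,\ |\operatorname{split}(X',Y',u)|\big),$$
where $u$ ranges over the nodes of level $\ell$ at which both splits exist. We call a binary relation on $\mathbb N$ *representable* if it arises in this way.

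**Lemma 14.** *If $\mathcal F$ has infinite spread, there are a residue class $I$ of positive integers and a function $h:\mathbb N\to\mathbb N$ with the following property. For all $m$, every relation on $I\cap[h(m),\infty)$ with at most $m$ pairs is representable.*

**Proof.** Take $Q'$ and $q$ from Lemma 13. By Corollary 4, the $Q'$-live words form an $\omega$-regular set, and so do the pairs $(\beta,\{j\})$ with $j\in\mathrm{Sp}(\beta,q)$. Hence the set of pairs $(\beta,J)$ with $\beta$ $Q'$-live and $J\subseteq\mathrm{Sp}(\beta,q)$ is $\omega$-regular.

By (B) and Lemma 6, there are $c\ge0$ and $d\ge1$ such that, for every $n$, some $Q'$-live $\beta$ satisfies
$$c,\ c+d,\ \dots,\ c+nd\ \in\ \mathrm{Sp}(\beta,q).$$

For each $m$ choose an initial run as in (A), of length $\ell_m$. A witness for $m$ also serves all smaller numbers, so we may assume that all $\ell_m$ are congruent modulo $d$. Let $I$ consist of the positive integers congruent to $\ell_m+c$ modulo $d$, and put $h(m)=\ell_m+c$.

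Let $(i_1,j_1),\dots,(i_s,j_s)$ be pairs from $I\cap[h(m),\infty)$, with $s\le m$. Choose a $Q'$-live $\beta$ such that $\mathrm{Sp}(\beta,q)$ contains all the numbers $i_\nu-\ell_m$ and $j_\nu-\ell_m$. Using $\beta$, extend the $m$-th initial run to an accepting run on a set $Z$. Choose distinct nodes $u_1,\dots,u_s$ of level $\ell_m$ in state $q$.

Obtain $X$ and $Y$ from $Z$ by substituting, at each $u_\nu$, the two members of a pair with split depth $i_\nu-\ell_m$. Obtain $X'$ and $Y'$ likewise from the numbers $j_\nu-\ell_m$. At the other nodes of level $\ell_m$ no split exists. So exactly the given relation is represented. ∎

**Theorem 15.** *Let $\mathcal M$ be admissible, and let $\mathcal F$ be level-regular with infinite spread. Over $\mathcal M^\#_E$, the logic $\mathrm{FO}[\mathcal F]$ interprets $(\mathbb N,+,\cdot)$, and $\mathrm{CL}[\mathcal F]$ interprets full second-order arithmetic.*

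**Proof.** Levels are nodes modulo $E$, and their order is first-order definable. A node $z$ codes the set of lengths of its prefixes that end in $1$. Every finite set of positive integers has such a code. So in $\mathrm{FO}[\mathcal F]$ we can define the residue class $I$ of Lemma 14 and quantify over its finite subsets.

For finite $A,B\subseteq I$, let $\mathrm{Eq}(A,B)$ say that some representable relation is a bijection from $A$ onto $B$. Since $\operatorname{split}$ is first-order definable, this is an $\mathrm{FO}[\mathcal F]$-formula. It implies $|A|=|B|$. By Lemma 14, it holds whenever $|A|=|B|=m$ and $A\cup B\subseteq[h(m),\infty)$.

Call a finite $A\subseteq I$ *good* if there is an $n$ such that the collection
$$\{B\subseteq I\cap[n,\infty)\mid B\text{ finite},\ \mathrm{Eq}(A,B)\}$$
is nonempty and closed under exchanging one element for a new element of $I\cap[n,\infty)$. This property is definable. Any two finite sets of equal size are connected by such exchanges. So $A$ is good iff $\mathrm{Eq}(A,B)$ holds for all $B\subseteq I$ of size $|A|$ beyond some threshold. In particular, every $m$-element subset of $I\cap[h(m),\infty)$ is good.

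We let a good set $A$ represent the number $|A|$. For $B,H\subseteq I$, the *blocks* of $(B,H)$ are the sets $B\cap(i,j)$, where $i<j$ are consecutive elements of $H$. For good sets $A,A',A''$ we have the following equivalences, with all quantifiers ranging over finite subsets of $I$.

* $|A|=|A'|$ iff $\mathrm{Eq}(A,B)$ and $\mathrm{Eq}(A',B)$ for some $B$.
* $|A|+|A'|=|A''|$ iff there are disjoint $B,B'$ with $\mathrm{Eq}(A,B)$, $\mathrm{Eq}(A',B')$ and $\mathrm{Eq}(A'',B\cup B')$.
* $|A|\cdot|A'|=|A''|$ iff there are $B$ and $H\neq\emptyset$ such that $B$ is the union of the blocks of $(B,H)$, each block $B_0$ satisfies $\mathrm{Eq}(A,B_0)$, and both $\mathrm{Eq}(A',H\setminus\{\min H\})$ and $\mathrm{Eq}(A'',B)$ hold.

In each case the right side implies the left because $\mathrm{Eq}$ implies equal size. For the converse, choose the witnesses beyond the thresholds of $A,A',A''$. This interprets $(\mathbb N,+,\cdot)$.

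With chains in $0^*$ we can also quantify over arbitrary $B,H\subseteq I$. Let such a pair represent the set of sizes of its good blocks. Membership in this set is definable. Every set of natural numbers is represented: for each of its elements $m$, form one block of size $m$ beyond $h(m)$. ∎

Theorems 11 and 15 together give the classification.

**Corollary 16.** *Let $\mathcal M$ be admissible with decidable MSO-theory, and let $\mathcal F$ be level-regular. The following are equivalent.*

1. *$\mathcal F$ has finite spread.*
2. *The $\mathrm{CL}[\mathcal F]$-theory of $\mathcal M^\#_E$ is decidable.*
3. *The $\mathrm{FO}[\mathcal F]$-theory of $\mathcal M^\#_E$ is decidable.*

*If these conditions hold, $\mathrm{CL}[\mathcal F]$ and $\mathrm{CL}$ define the same relations between nodes and chains.*

The results of [16] on MSO on siblings and MSO on levels are instances. So are the claims about $U_n$ and $V_n$ in the introduction.

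**Remark.** The corollary fails if the layers in the definition of $\mathcal F$ are quantified universally. The set $X=\{0^i1^i\mid i\ge0\}$ is the only subset of $0^*1^*$ with the following properties. It contains $\varepsilon$ and meets each ray $0^i1^*$ exactly once. Moreover, every layer that contains its element on the $i$-th ray contains the grandparent of its element on the next ray. The family $\{X\}$ has spread $0$. But it defines the map $n\mapsto2n$ on levels, and the MSO-theory of $(\mathbb N,<)$ with this map is undecidable [14].

## 6 Testing the Criterion

The *boundedness problem* of $\mathcal M$ asks, for a given MSO-formula $\gamma(Y)$, whether the sizes of the sets $Y\subseteq M$ satisfying $\gamma$ have a finite upper bound. It is trivial for finite $\mathcal M$. For $(\mathbb N,<)$ it is decidable by Lemma 6.

**Theorem 17.** *Let $\mathcal M$ be admissible with decidable MSO-theory. It is decidable whether a given level-regular formula defines a family of finite spread iff the boundedness problem of $\mathcal M$ is decidable.*

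**Proof.** Given $\gamma$, consider the family of all $X$ such that $X\subseteq Y0^*$ for some $Y\subseteq M$ satisfying $\gamma$. If all these sets $Y$ have at most $n$ elements, the spread is at most $2n$. If some $Y$ contains distinct letters $a_1,\dots,a_m$, then $\{a_i0^i\mid 1\le i\le m\}$ and $\emptyset$ show that the spread is at least $m$. This reduces boundedness to finiteness of the spread.

Conversely, we test (A) and (B) of Lemma 13 for each pair $(Q',q)$. For (B), apply Lemma 6 to the $\omega$-regular set in the proof of Lemma 14.

For (A), associate with an initial run into $Q'$ the prefix closure $U$ of the nodes in state $q$ on its last level. If $U$ has degree at most $d\ge1$ and at most $s$ branching nodes on each path, then it has at most $d^s$ leaves. Hence (A) holds iff one of the following quantities is unbounded:

* **(A1)** the number of branching nodes of $U$ on one path;
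* **(A2)** the degree of a node of $U$.

For (A1), consider the triples $(\alpha,\{\ell\},J)$ such that some initial run into $Q'$, on the first $\ell$ letters of $\alpha$, has a path with branching nodes of $U$ on all levels in $J$. They form an $\omega$-regular set by Corollary 4, so Lemma 6 applies.

For (A2), let $\mathcal Y$ consist of the sets $Y\subseteq M$ such that $zY\subseteq U$ for some node $z$ and some initial run into $Q'$. It suffices to compute an MSO-definition of $\mathcal Y$ in $\mathcal M$.

The condition on the pair $(\{z\},zY)$ is level-regular. Take $r$ for it from Lemma 3. Use three colours, for the prefixes of $z$, for the elements of $zY$, and for all other nodes. For fixed $z$, this gives a profile that depends only on the $r$-type of $(\mathcal M,Y)$. By Lemma 3, $\mathcal Y$ is a union of $r$-types. Whether a given type occurs in $\mathcal Y$ is a level-regular sentence, and is decided by Corollary 4. ∎

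For finite alphabets the criterion amounts to counting. As in [16], we assume in this case that every letter is named by a singleton predicate. Define the *growth* of $\mathcal F$ by
$$g_{\mathcal F}(n)=|\{X\cap M^{\le n}\mid X\in\mathcal F\}|.$$

**Theorem 18.** *Let $M$ be finite, with at least two letters and all letters named, and let $\mathcal F$ be level-regular. The following are equivalent.*

1. *The $\mathrm{CL}[\mathcal F]$-theory of $\mathcal M^\#_E$ is decidable.*
2. *For some $K$, every $X\in\mathcal F$ has at most $K$ distinct subtrees on each level.*
3. *$g_{\mathcal F}(n)\le2^{O(n)}$.*

*If these conditions fail, then $g_{\mathcal F}(n)\ge2^{\Omega(n\log n)}$.*

For a single set $X$, condition (2) is the known characterization of the languages that are regular with advice [9].

**Proof.** By Corollary 16, condition (1) means finite spread. In that case Lemma 7 and Proposition 9 give $(1,K)$-profiles for all members of $\mathcal F$. Since all letters are named, the $1$-type of a colouring of $M$ determines the colouring. So nodes of equal level and colour have equal subtrees, which proves (2).

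Under (2), number the subtrees on each level. Then $X\cap M^{\le n}$ is determined by $n+1$ tables, which give for each number its label and the numbers of its children. This proves (3).

It remains to prove the lower bound when the spread is infinite. Take $Q'$ and $q$ from Lemma 13. As $M$ is finite, (A) implies that (A1) is unbounded. Apply Lemma 6 to the triples used for (A1). The pumped factor precedes the marked level $\ell$. For every $m$, we obtain an initial run into $Q'$ of length $O(m)$ with at least $m$ nodes in state $q$ on its last level.

Next consider the triples $(\beta,\{e\},J)$ with the following properties. The word $\beta$ is $Q'$-live, and for each $j\in J$ there are $X,Y\in\mathcal L(\beta,q)$ such that $(X\triangle Y)\cap M^{\le e}$ is nonempty and has a longest common prefix of length $j$. This set of triples is $\omega$-regular by Corollary 4.

For $X\ne Y$ and large $e$, that prefix equals $\operatorname{split}(X,Y,\varepsilon)$. So $|J|$ is unbounded by (B). Since $J\subseteq[0,e]$, Lemma 6 yields triples with $|J|\ge m$ and $e=O(m)$. Distinct numbers $j$ come from distinct pairs of restrictions to $M^{\le e}$. Hence the members of $\mathcal L(\beta,q)$ have at least $\sqrt m$ such restrictions.

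Substituting these independently at $m$ nodes gives $g_{\mathcal F}(cm)\ge m^{m/2}$ for a constant $c$ and all $m\geq1$. As $g_{\mathcal F}$ is nondecreasing, the bound follows. ∎

## 7 Conclusion

We have classified the level-regular set quantifiers over $\mathcal M^\#_E$ for admissible $\mathcal M$. Those of finite spread can all be used together and can be eliminated in favour of chain logic with MSO on siblings. Each of the others yields arithmetic. For finite alphabets, the decidable families are exactly those whose growth is at most exponential, like that of the chains.

Two questions remain. First, we used MSO as the logic on siblings, whereas [16] allows other logics. It is open which classification holds when only the first-order theory of $\mathcal M$ is decidable, as for the real field. Second, the bound in Lemma 8 is a tower of exponentials whose height grows with the spread. We do not know whether a dependence of this kind is necessary.
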